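\documentclass[12pt,a4paper]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Proposition}{Proposition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Et}{\widetilde{\mathbb{E}}}
\newcommand{\Pt}{\widetilde{\mathbb{P}}}
\newcommand{\Wt}{\widetilde{W}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\bd}{\bar\delta}
\newcommand{\CE}{\mathrm{CE}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}
\title{Portfolio Liquidation with Limit Orders\\ when the Fair Price is Hidden}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Gu\'eant--Lehalle--Fernandez-Tapia model of liquidation pegs limit orders to a Brownian fair price that the trader sees. We study a trader who must infer this price from her own fills and, possibly, a noisy feed. For CARA or risk-neutral preferences, any number of correlated assets with non-degenerate covariance, and regular intensity shapes, we find the exact leading cost of not seeing the price as orders become small. For one asset, exponential intensities and no feed, the cost per share is half the volatility per trade. An explicit tactic that follows a deterministic trading curve attains this cost, and no strategy does better. Without a feed, the tactic needs the curve but no market parameter. For one asset, exponential intensities, risk neutrality, no drift and no feed, we also give bounds valid for every order size. They show that the value of the problem stays bounded as the horizon grows, whereas it diverges when the price is seen.
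\end{abstract}

\section*{Introduction}

Since Almgren and Chriss \cite{AC}, the liquidation of a portfolio has usually been split into two tasks: choosing a trading curve, and placing orders so as to follow it. Gu\'eant, Lehalle and Fernandez-Tapia \cite{GLF} and Bayraktar and Ludkovski \cite{BL} treated the two together, using the execution model of Avellaneda and Stoikov \cite{AS}. In that model, an order posted at a distance $\delta$ above a diffusive fair price is filled with intensity $\Lambda(\delta)$. General intensities, several assets and the limit of small orders were studied in \cite{GL}, and passive market impact was recently added in \cite{BBNT}.

In these works the optimal quote is the fair price plus a premium computed from $\Lambda$. The trader must therefore see the first and calibrate the second. Yet the price that governs executions is latent. A displayed mid-price is only a proxy for it, and many over-the-counter assets have no reliable proxy. Once the fair price is hidden, each quote is both a trading decision and an experiment. The state of the problem becomes a conditional distribution, and the reduction to ordinary differential equations in \cite{GLF} is lost.

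We solve this problem to second order for small orders, with an arithmetic Brownian price, CARA or risk-neutral preferences, and intensities satisfying the regularity hypothesis (H) below. Theorem 1 gives the cost of hiding the price, with its exact constant, for a portfolio of correlated assets. Theorem 2 shows that the usual split into a curve and a tactic loses nothing at this order. When there is no feed, one tactic is optimal simultaneously for all intensities, covariances and drifts. For one asset it amounts to a simple rule: \emph{raise the quote by the volatility per trade at each fill, and lower it between fills at the speed that offsets the scheduled fills.} Proposition 2 shows that every strategy that is optimal at this order has asymptotically the same response to fills. Theorem 3 is not asymptotic. In the risk-neutral, driftless, one-asset exponential model without a feed, it determines the value up to a universal constant per share, in units of the decay length of $\Lambda$. It also identifies the horizon beyond which extra time brings only a bounded gain.

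The closest works on partial information concern market making. Campi and Zabaljauregui \cite{CZ} let the intensities depend on a hidden finite Markov chain and characterize the value as a viscosity solution. Barucci, Mathieu and S\'anchez-Betancourt \cite{BMS} filter a hidden component of an observed price. Intensities are learned on line in \cite{LLP,CSST}, with an observed reference price. Delattre, Robert and Rosenbaum \cite{DRR} estimate a Brownian efficient price from order flow, without a control problem. Pricing against a changing demand is studied at the level of rates in \cite{KZ}. To our knowledge, neither the sharp cost of a hidden diffusive price in liquidation nor the saturation in Theorem 3 was known.

Several ingredients are borrowed. The lower bound adapts the van Trees inequality on path space of Bobrovsky and Zakai \cite{BZ}. The tactic uses a stationary Kalman gain, whose efficiency in small-noise filtering goes back to Picard \cite{Pi}. Here, however, the observations are chosen by an arbitrary strategy, and they consume the inventory. Correcting a schedule by spreading the accumulated lag is standard in revenue management \cite{Ja}. Raising a price at each sale and letting it decay in between is the principle of variable-rate gradual Dutch auctions \cite{VR}. The volatility per trade is a familiar scale for spreads \cite{WB}, and in a special case our gain is the impact matrix of the multi-asset Kyle model \cite{Ky,CK}.

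Section 1 sets up the model and Section 2 states the general results. Section 3 treats special cases, including orders of fixed size, and Section 4 discusses the role of the parameters. All proofs are in the Appendix.

\section{Setup of the model}

There are $d$ assets, whose fair prices follow
$$S_t=S_0+\mu t+\sigma W_t,\qquad \Sigma=\sigma\sigma^\top\text{ positive definite.}$$
A trader holds $q_0\in\{1,2,\dots\}^d$ and sells on $[0,T]$ in lots of size $1/n$. She posts ask prices $P_t\in(\R\cup\{+\infty\})^d$, where $+\infty$ means that no order is posted. We call $\delta_t=P_t-S_t$ the depth. The numbers of fills $N^i$ have no common jumps and have intensities $n\Lambda_i(\delta_t^i)$, with $\Lambda_i(+\infty)=0$. The inventory is $q_t=q_0-N_t/n$, and $P^i_t=+\infty$ whenever $q^i_{t-}=0$. This is the scaling of \cite{BL,GL}. We apply $\Lambda$ coordinatewise and write $\bar N_t=N_t-n\int_0^t\Lambda(\delta_s)ds$. Throughout, we assume:

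\medskip
\noindent\textbf{(H)} Each $\Lambda_i$ is positive and $C^2$ on $\R$, $\Lambda_i'<0$, the ratio $|\Lambda_i'|/\Lambda_i$ is bounded, $\delta\Lambda_i(\delta)\to0$ as $\delta\to+\infty$, and
$$\chi_i:=2-\Lambda_i\Lambda_i''/\Lambda_i'^2>0 .$$
The last condition is the strict form of the one in \cite{BL,GL}. Hypothesis (H) holds for logistic intensities and for $Ae^{-k\delta}$, where $\chi=1$.

The trader does not see $S$. She sees her fills and a feed
$$dY_t=\sqrt n\,GS_t\,dt+dB_t,$$
where $G$ is a fixed matrix with $d$ columns and $B$ is a Brownian motion independent of $W$. The factor $\sqrt n$ makes the feed and the fills comparably informative. The case $G=0$ means that there is no feed.

A strategy is a predictable function of $(N,Y)$ and of an independent random seed. Its finite quotes must be bounded, by a constant that may depend on the strategy. It may use all the parameters, including $S_0$. The system is built from one fill to the next with independent exponential clocks, and its law is unique. The gain and its certainty equivalent are
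$$\Pi=\frac1n\int_0^TP_t\cdot dN_t+q_T\cdot(S_T-b)-q_0\cdot S_0,\qquad \CE=-\frac1\gamma\ln\E\, e^{-\gamma\Pi}.$$
Here $b\in\R^d$ is the final liquidation cost and $\gamma\ge0$ is the risk aversion, with $\CE=\E\Pi$ if $\gamma=0$.

Let $V_n$ be the supremum of $\CE$. Let $V_n^{\rm obs}$ be the supremum when strategies may also depend on the path of $S$ up to the current time. The setting of \cite{GLF} is that of $V_1^{\rm obs}$, with $d=1$ and $\Lambda(\delta)=Ae^{-k\delta}$. All limits are taken as $n\to\infty$, with the other parameters fixed.

\section{Optimal quotes}

\subsection{Trading curves}

A \emph{trading curve} is a path
$$x_t=q_0-\int_0^tr_s\,ds,\qquad r_t=\Lambda(\bd_t),\qquad \bd\in C^1([0,T];\R^d),\qquad x_T\ge0 .$$
Its first-order value is
$$v(x)=\int_0^T\Big(r_t\cdot\bd_t+\mu\cdot x_t-\frac\gamma2x_t\cdot\Sigma x_t\Big)dt-b\cdot x_T .$$
The marginal revenue $m_i(\delta)=\delta+\Lambda_i(\delta)/\Lambda_i'(\delta)$ has derivative $\chi_i>0$. We put $\pi_t=m(\bd_t)$. The following deterministic statement is of a standard type, and is proved for completeness.

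\begin{Proposition}[The optimal curve]
There is a unique trading curve $x^*$ maximizing $v$. It satisfies
\begin{equation}\label{foc}
\dot\pi_t=\gamma\Sigma x^*_t-\mu,\qquad \pi_T+b\ge0,\qquad(\pi_T+b)\cdot x^*_T=0 .
\end{equation}
\end{Proposition}

\subsection{The cost of a hidden price}

Along any trading curve, define the diagonal matrices of rates, slopes and curvatures
$$\mathbf r_t=\diag(r^i_t),\qquad D_t=\diag(|\Lambda_i'(\bd^i_t)|),\qquad\Gamma_t=\diag(\chi_i(\bd_t^i))\,D_t .$$
Define the information $I_t$, the error covariance $\Omega_t$ and the gain $K_t$ by
\begin{equation}\label{ric}
I_t=D_t^2\mathbf r_t^{-1}+G^\top G,\qquad\Omega_t=I_t^{-1/2}\big(I_t^{1/2}\Sigma I_t^{1/2}\big)^{1/2}I_t^{-1/2},\qquad K_t=\Omega_tD_t\mathbf r_t^{-1}.
\end{equation}
Thus $\Omega_tI_t\Omega_t=\Sigma$. Finally, let
$$\Cc(x)=\frac12\int_0^T\tr(\Gamma_t\Omega_t)\,dt .$$

\begin{Theorem}[Value with a hidden fair price]
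Under (H),
$$V_n=v(x^*)-\frac{\Cc(x^*)}{\sqrt n}+o\Big(\frac1{\sqrt n}\Big),\qquad V_n^{\rm obs}=v(x^*)+o\Big(\frac1{\sqrt n}\Big).$$
\end{Theorem}

The term of order $n^{-1/2}$ is therefore entirely due to the missing information. Since $V_n$ is a supremum over all strategies, this term cannot be reduced by experimenting with quotes, by trading in bursts or by revising the schedule.

\subsection{An optimal tactic}

Fix a trading curve $x$ and any starting quote $P_0\in\R^d$. Cut $[0,T]$ into $\lceil n^{1/16}\rceil$ slices of equal length $h$. Put $\tau=n^{-1/4}$ and $\theta=n^{-1/16}$. In the slice that starts at $t_0$, set
$$t_1=t_0+2\tau,\qquad t_2=t_1+n^{-2/3},\qquad\rho_t=r_t+\frac{q_{t_0}-x_{t_0}}h .$$
We take $n$ large enough that $t_2<t_0+h$. The target rate $\rho$ absorbs the current lag within the slice. Starting from the last quote of the previous slice, the tactic takes three steps.

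\begin{enumerate}
\item \emph{Lock.} On $[t_0,t_1]$, let $dP_t=n^{-3/8}(dN_t-n\rho_tdt)$. Cut $[t_0+\tau,t_1]$ into $\lceil n^{1/16}\rceil$ equal intervals, and set $\hat\Sigma=\tau^{-1}\sum\Delta P\,\Delta P^\top$, the sum being over these intervals.
\item \emph{Probe.} Between $t_1$ and $t_2$, quote $P_{t_1}+\theta(1,\dots,1)$. Set
$$\hat D=\theta^{-1}\diag\big(\rho_{t_1}-n^{-1/3}(N_{t_2}-N_{t_1})\big).$$
Compute $\hat\Omega$ and $\hat K$ from \eqref{ric}, using $\hat\Sigma$, $\hat D$ and $\mathbf r_{t_0}$.
\item \emph{Track.} Remove the shift $\theta$. Until the end of the slice, with $\delta^\rho_t=\Lambda^{-1}(\rho_t)$, let
\begin{equation}\label{track}
dP_t=\frac{\hat K}{\sqrt n}\,(dN_t-n\rho_tdt)+\hat\Omega G^\top\big(dY_t-\sqrt n\,G(P_t-\delta_t^\rho)dt\big).
\end{equation}
\end{enumerate}

The posted quote is the left limit of this process. All orders are withdrawn for good as soon as one inventory reaches zero or $|P_t-P_0|>\ln^3n$. They are also withdrawn if $\hat\Sigma$ or $\hat D$ is not positive definite, or if $G\ne0$ and $\rho$ leaves the range of $\Lambda$.

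We say that a sequence of strategies \emph{follows} $x$ if $n\,\E\sup_{t\le T}|q_t-x_t|^2\to0$.

\begin{Theorem}[Optimal tactic for a given curve]
Assume (H), and let $x$ be any trading curve.
\begin{enumerate}
\item[(i)] Every sequence of strategies that follows $x$ satisfies $\CE\le v(x)-(\Cc(x)+o(1))/\sqrt n$. If $x=x^*$, this holds for every sequence of strategies.
\item[(ii)] For any fixed $P_0$, the tactic above follows $x$ and satisfies $\CE=v(x)-(\Cc(x)+o(1))/\sqrt n$.
\end{enumerate}
If $G=0$, the tactic depends only on $n$, the curve $x$ and $P_0$. It does not use $\Lambda$, $\Sigma$, $\mu$, $S_0$, $\gamma$ or $b$.
\end{Theorem}

Without a feed, calibration is thus needed only to choose the curve. Sometimes it is not needed for that either. If $\mu=\gamma=0$, if $q_0/T$ lies in the range of $\Lambda$ and if $b$ is large enough, the straight line from $q_0$ to $0$ satisfies \eqref{foc}, and is therefore the optimal curve.

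The linear response in \eqref{track} is also necessary, in the following sense.

\begin{Proposition}[Asymptotic uniqueness of the quotes]
Let a sequence of strategies as in Theorem 2(i) attain the bound stated there. Then $n^{1/4}(\delta_t-\bd_t-\xi_t)\to0$ in $dt\otimes\mathbb P$-measure, where
$$\xi_t=\int_0^te^{-\sqrt n(t-s)\Omega_tI_t}\Big(\frac{K_t}{\sqrt n}\,d\bar N_s+\Omega_tG^\top dB_s-\sigma\,dW_s\Big).$$
\end{Proposition}

The process $\xi$ has size $n^{-1/4}$, so this identifies the leading fluctuation of the depth.

\section{Special cases}

\subsection{One asset and no feed}

Let $d=1$ and $G=0$. Then $K_t=\sigma/\sqrt{r_t}$ for every $\Lambda$, so the value of $\hat D$ has no effect on the gain. With the true volatility in place of its estimate, the tracking rule and its cost are
$$dP_t=\frac{\sigma}{\sqrt{nr_{t_0}}}\,(dN_t-n\rho_tdt),\qquad\frac{\Cc(x)}{\sqrt n}=\int_0^T\frac{\chi(\bd_t)}2\,\frac\sigma{\sqrt{nr_t}}\;r_t\,dt .$$
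The quantity $\sigma/\sqrt{nr_t}$ is the standard deviation of the price move over the mean time between two of the trader's fills. This is what we call the volatility per trade. The quote rises by this amount at each fill, and each share sold loses $\chi/2$ times this amount.

\subsection{A portfolio with exponential intensities}

Let $\Lambda_i(\delta)=A_ie^{-k\delta}$ with a common $k$, and let $G=0$. Then $K_t$ is the positive definite solution of $K_t\mathbf r_tK_t=\Sigma$, and
$$\Cc(x)=\frac12\int_0^T\tr\big[(\mathbf r_t^{1/2}\Sigma\,\mathbf r_t^{1/2})^{1/2}\big]dt .$$
The equation for $K_t$ is that of the Kyle impact matrix \cite{CK}, with the Poisson noise of the fills playing the part of noise trading. A fill in one asset should move the quotes of the others. With equal rates, equal volatilities and a common correlation $\varrho$, the cost is $\sqrt{1+(d-1)\varrho}+(d-1)\sqrt{1-\varrho}$ times that of one asset, against $d$ times for independent assets.

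\subsection{Orders of fixed size and long horizons}

We now keep $n$ fixed, and $n=1$ is allowed. It was noted in \cite{GLF} that the risk-neutral premium grows without bound with $T$. This relies on keeping an order at a large and constant distance from the fair price for a long time, which requires seeing that price.

\begin{Theorem}[Bounds for every order size]
Let $d=1$, $G=0$, $\gamma=0$ and $\Lambda(\delta)=Ae^{-k\delta}$. The following hold for all $n\ge1$ and all values of the remaining parameters.
\begin{enumerate}
\item[(i)] $0\le V_n^{\rm obs}-V_n\le\sigma\sqrt{q_0T/n}$.
\item[(ii)] Suppose also that $\mu=0$, and let $T^*=nq_0/(k\sigma)^2$. Then
$$\Big|\frac k{q_0}V_n^{\rm obs}-\ln\max\Big\{e^{-kb},\frac{AT}{q_0}\Big\}\Big|\le1,$$
whereas
$$-2\le\frac k{q_0}V_n-\ln\max\Big\{e^{-kb},\frac{A\min(T,T^*)}{q_0}\Big\}\le16 .$$
\end{enumerate}
\end{Theorem}

When $x^*$ is the straight line from $q_0$ to $0$, the bound in (i) is twice the asymptotic cost. Part (ii) shows that a trader who is indifferent to risk, but cannot see the price, has a natural trading speed of order $(k\sigma)^2$ fills per unit of time. Trading more slowly gains at most a universal constant times $1/k$ per share. We have not tried to optimize the constants. With the reference values of \cite{GLF} ($n=1$, $q_0=6$, $k=\sigma=0.3$ in ticks and seconds), $T^*$ is about twelve minutes.

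\section{Comparative statics}

In this section the trading curve is fixed.

\medskip\noindent\emph{Covariance.} The matrix $\Omega_t$ is the geometric mean of $I_t^{-1}$ and $\Sigma$, which is monotone in both arguments. Hence $\Cc$ is nondecreasing in $\Sigma$ for the order of quadratic forms. It is homogeneous of degree one in $\sigma$.

\medskip\noindent\emph{Feed.} For the same reason, $\Cc$ is nonincreasing in $G^\top G$. For one asset,
$$\Cc(x)=\frac\sigma2\int_0^T\chi(\bd_t)\sqrt{r_t}\,\Big(1+\frac{|G|^2r_t}{\Lambda'(\bd_t)^2}\Big)^{-1/2}dt .$$
To halve the cost, a feed must carry three times the information of the trader's own fills.

\medskip\noindent\emph{Intensity.} For one asset and no feed, $\Lambda$ enters only through $\chi$. In the exponential case, the cost depends on neither $A$ nor $k$. A larger $k$ makes a pricing error more expensive, but it also makes fills more informative, and the two effects cancel.

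\medskip\noindent\emph{Risk aversion, drift and liquidation cost.} The parameters $\gamma$, $\mu$ and $b$ affect the cost and the tactic only through the choice of the curve.

\section*{Conclusion}

For small orders and under (H), liquidation with a hidden Brownian price separates into a deterministic schedule and a linear rule for the quotes. The cost of the missing price is explicit, and without a feed the rule needs no calibration. In the setting of Theorem 3(ii), hiding the price also limits the value of time.

Two limitations remain. Theorems 1 and 2 are asymptotic: the exponents in the tactic were chosen to simplify the proof, and we have not tested it on data. Also, the fair price does not react to the trader's orders. Since her quotes reveal her fills, it would be interesting to let other participants learn from them.

\section*{Appendix}

The constants $c,C>0$ do not depend on $n$ or on the strategy, unless stated otherwise.

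\subsection*{A loss identity}

Fix a trading curve $x$. Define $L_t(\delta)=\sum_iL^i_t(\delta^i)$, where
$$L_t^i(\delta)=r^i_t(\bd^i_t-\pi^i_t)-\Lambda_i(\delta)(\delta-\pi^i_t),\qquad L^i_t(+\infty)=r^i_t(\bd^i_t-\pi_t^i)>0 .$$
Its derivative is $|\Lambda_i'(\delta)|(m_i(\delta)-\pi^i_t)$. So $L^i_t$ decreases to $0$ at $\bd^i_t$ and then increases. Moreover $L^i_t(\delta)\ge\Lambda_i(\delta)$ for $\delta\le\pi^i_t-1$. Hence, uniformly in $t$ and for every $\eta>0$,
\begin{equation}\label{L}
L_t(\bd_t+z)=\tfrac12z\cdot\Gamma_tz+o(|z|^2),\qquad1+\Lambda_i(\delta)\le C_\eta L^i_t(\delta)\ \text{ if }|\delta-\bd^i_t|\ge\eta .
\end{equation}

Take any strategy, with the price hidden or observed. Integration by parts gives $\Pi=\frac1n\int\delta\cdot dN-b\cdot q_T+\int q\cdot dS$. Define
$$\frac{d\Pt}{d\mathbb P}=\exp\Big(-\gamma\int_0^Tq\cdot\sigma dW-\frac{\gamma^2}2\int_0^Tq\cdot\Sigma q\,dt\Big).$$
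Since $|q|\le|q_0|$, each moment of this density and of its inverse is bounded uniformly in $n$ and in the strategy. Under $\Pt$ the intensities are unchanged, and
$$dS_t=(\mu-\gamma\Sigma q_t)dt+\sigma d\Wt_t,$$
where $\Wt$ and $B$ are independent Brownian motions. Set
\begin{equation}\label{R}
R=v(x)-\frac1n\int_0^T\delta\cdot dN+b\cdot q_T-\int_0^T\Big(\mu\cdot q-\frac\gamma2q\cdot\Sigma q\Big)dt .
\end{equation}
Then
\begin{equation}\label{CE}
v(x)-\CE=\frac1\gamma\ln\Et e^{\gamma R}\ge\Et R,
\end{equation}
where the middle term is read as $\Et R$ if $\gamma=0$.

Let $u=q-x$ and $M=\frac1n\int_0^T(\delta-\pi)\cdot d\bar N$. The number of fills and the finite quotes are bounded, so $M$ is square integrable and centered. Write $\delta=(\delta-\pi)+\pi$ and $\bd=(\bd-\pi)+\pi$ in \eqref{R}, and integrate $\int\pi\cdot du$ by parts. This gives
\begin{equation}\label{id}
R=\int_0^TL_t(\delta_t)dt-M+(\pi_T+b)\cdot u_T+\int_0^T(\gamma\Sigma x-\mu-\dot\pi)\cdot u\,dt+\frac\gamma2\int_0^Tu\cdot\Sigma u\,dt .
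\end{equation}

\subsection*{Proof of Proposition 1}

By (H), the maximum $H_i(\pi)=\max_\delta\Lambda_i(\delta)(\delta-\pi)$ is positive and attained, at a point where $m_i(\delta)=\pi$. So $m_i$ is a $C^1$ diffeomorphism of $\R$, and $H_i$ is convex with $H_i'=-\Lambda_i\circ m_i^{-1}$. Over $\pi_T\ge-b$ and $y\in L^2([0,T];\R^d)$, minimize
$$q_0\cdot\pi_0+\int_0^T\Big(\sum_iH_i(\pi_t^i)+\frac\gamma2y_t\cdot\Sigma y_t\Big)dt,\qquad\text{where }\pi_t=\pi_T-\int_t^T(\gamma\Sigma y_s-\mu)ds .$$
The variable $y$ is omitted if $\gamma=0$. This functional is convex, continuous and coercive, so it has a minimizer.

Put $\bd=m^{-1}(\pi)$ and $x^*_t=q_0-\int_0^t\Lambda(\bd_s)ds$. The gradient in $\pi_T$ is $x_T^*$, and the gradient in $y$ is $\gamma\Sigma(y-x^*)$. The first-order conditions therefore give $x_T^*\ge0$ and \eqref{foc}. In particular $\bd$ is $C^1$.

Let $x'$ be another curve, with depth $\bd'$. The computation leading to \eqref{id} applies with $q=x'$ and $M=0$. By \eqref{foc}, it gives $v(x^*)-v(x')\ge\int L_t(\bd'_t)dt$, which is positive unless $x'=x^*$.\qed

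\subsection*{Proof of Theorem 2(i) and Proposition 2}

If $x=x^*$, the last three terms of \eqref{id} are nonnegative by \eqref{foc}. If the strategies follow $x$, the $\Pt$-expectations of these terms are $o(n^{-1/2})$, by Cauchy--Schwarz. In both cases \eqref{CE} gives
\begin{equation}\label{red}
v(x)-\CE\ge\Et\int_0^TL_t(\delta_t)dt-o(n^{-1/2}).
\end{equation}
It remains to show that $\liminf\sqrt n\,\Et\int L_t(\delta_t)dt\ge\Cc(x)$. Passing to a subsequence, we may assume that $\Et\int L_t(\delta_t)dt\to0$. Write $z_t=\delta_t-\bd_t$. Below, ``in measure'' refers to Lebesgue measure in $t$.

\medskip\noindent\emph{Step 1: a strategy with small loss has the information rate of the curve.} By \eqref{L}, $\Pt(|z_t|>\eta)\to0$ in measure for each $\eta>0$. Let $f$ be one of $\Lambda_i$, $|\Lambda_i'|$ and $\Lambda_i'^2/\Lambda_i$, with $f(+\infty)=0$. It is continuous and at most $C\Lambda_i$, so \eqref{L} also gives $\Et\int|f(\delta^i_t)-f(\bd^i_t)|dt\to0$. By Fubini's theorem and the continuity of $\bd$, for each $c>0$,
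\begin{equation}\label{conv}
\sqrt n\int_0^te^{-c\sqrt n(t-s)}\,\Et|f(\delta^i_s)-f(\bd^i_t)|\,ds\to0\quad\text{in }L^1(dt).
\end{equation}

\noindent\emph{Step 2: integration by parts.} In this step $n$ and $t$ are fixed, and constants may depend on them. Let $\varphi\in C^1([0,t];\R^d)$ be deterministic, with $\varphi_0=0$. Let $Z^\varepsilon$ be the stochastic exponential of
$$-\varepsilon\int\sigma^{-1}\dot\varphi\cdot d\Wt+\varepsilon\sqrt n\int G\varphi\cdot dB+\sum_j\int\Big(\frac{\Lambda_j(\delta^j-\varepsilon\varphi^j)}{\Lambda_j(\delta^j)}-1\Big)d\bar N^j,$$
where the last integrand is zero when $\delta^j=+\infty$.

Put $\mathcal A=n\sum_j\int_0^t\Lambda_j(\delta^j_s)ds$. The ratios $|\Lambda_j'|/\Lambda_j$ and the number of fills are bounded. So for small $\varepsilon$, the jump factor of $Z^\varepsilon$ and its $\varepsilon$-derivative are at most $C(1+\mathcal A)e^{C|\varepsilon|\mathcal A}$ on $[0,t]$. The variable $\mathcal A$ is dominated by the sum of the $n\sum_jq_0^j$ exponential clocks, so it has a finite exponential moment. The Gaussian factor has moments of all orders. Hence $Z^\varepsilon$ is a martingale for small $\varepsilon$, and we may differentiate in $\varepsilon$ under the expectation.

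Let $S^\varepsilon=S+\varepsilon\varphi$. Under $Z^\varepsilon_t\cdot\Pt$, the processes $\Wt+\varepsilon\sigma^{-1}\varphi$ and $Y-\sqrt n\int GS^\varepsilon ds$ are independent Brownian motions on $[0,t]$, and $N$ has intensity $n\Lambda(P-S^\varepsilon)$. The quote is a function of $(N,Y)$ and the seed only; this is where we use that the price is hidden. By uniqueness in law, $(S^\varepsilon,P)$ has under this measure the law of $(S,P)$ under $\Pt$.

Take $\psi\in C^1_c(\R^d)$, extended by zero when a coordinate is infinite. Then $\Et[Z_t^\varepsilon\psi(z_t-\varepsilon\varphi_t)]$ does not depend on $\varepsilon$. Differentiating at $0$ gives
\begin{equation}\label{ibp}
\Et[\psi(z_t)\,\Xi]=\Et[\nabla\psi(z_t)\cdot\varphi_t],
\end{equation}
where
$$\Xi=-\int_0^t\sigma^{-1}\dot\varphi\cdot d\Wt+\sqrt n\int_0^tG\varphi\cdot dB+\sum_j\int_0^t\varphi^j\frac{|\Lambda_j'|}{\Lambda_j}(\delta^j)\,d\bar N^j .$$
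These martingales are orthogonal, so
\begin{equation}\label{fisher}
\Et\Xi^2=\int_0^t\Big(\dot\varphi\cdot\Sigma^{-1}\dot\varphi+n|G\varphi|^2+n\sum_j(\varphi^j)^2\,\Et\frac{\Lambda_j'^2}{\Lambda_j}(\delta_s^j)\Big)ds .
\end{equation}

\noindent\emph{Step 3: choice of the perturbation.} Fix a coordinate $i$, with unit vector $\mathbf e_i$, and let $t>0$. The matrix $F=\Omega_tI_t$ is similar to $\Omega_t^{1/2}I_t\Omega_t^{1/2}$, so $\|e^{-sF}\|\le Ce^{-cs}$. Let
$$\phi_s=e^{-\sqrt n(t-s)F}\Omega_t\mathbf e_i,\qquad\varphi_s=\phi_s-\phi_0 .$$
The constant $\phi_0$ is $O(e^{-c\sqrt nt})$ and does not affect the limits below. From $\Omega_tI_t\Omega_t=\Sigma$ we get
$$\dot\phi\cdot\Sigma^{-1}\dot\phi=n\,\phi\cdot I_t\phi,\qquad\frac d{ds}\big(\phi\cdot\Omega_t^{-1}\phi\big)=2\sqrt n\,\phi\cdot I_t\phi .$$
With \eqref{conv} and \eqref{fisher}, this yields
$$n^{-1/2}\,\Et\Xi^2=2\sqrt n\int_0^t\phi\cdot I_t\phi\,ds+o(1)=\Omega_t^{ii}+o(1)\quad\text{in measure.}$$

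Let $\zeta:\R^d\to[0,1]$ be a smooth cutoff, equal to $1$ on the unit ball and to $0$ outside the ball of radius $2$. Take $\psi_i(z)=z^i\zeta(z/\eta)$. By Step 1, the right side of \eqref{ibp} tends to $\Omega^{ii}_t$ in measure. Therefore, in measure,
\begin{equation}\label{sq}
g_{n,i}(t):=\sqrt n\,\Et\psi_i(z_t)^2-\Omega_t^{ii}=\sqrt n\,\Et\big(\psi_i(z_t)-n^{-1/2}\Xi\big)^2+o(1).
\end{equation}
The negative part of $g_{n,i}$ is bounded, so it tends to $0$ in $L^1(dt)$.

Given $\epsilon\in(0,1/2)$, use \eqref{L} to choose $\eta$ such that $L_t(\bd_t+z)\ge\frac{1-\epsilon}2\sum_i\Gamma^{ii}_t\psi_i(z)^2$ for all $t$ and $z$. Since $\Gamma_t$ is diagonal,
\begin{equation}\label{low}
\sqrt n\,\Et\int_0^TL_t(\delta_t)dt\ge(1-\epsilon)\Big(\Cc(x)+\frac12\sum_i\int_0^T\Gamma^{ii}_tg_{n,i}(t)dt\Big).
\end{equation}
Letting $n\to\infty$ and then $\epsilon\to0$ proves Theorem 2(i).

\medskip\noindent\emph{Step 4: the case of equality.} Under the hypothesis of Proposition 2, \eqref{red} and \eqref{low} give $\limsup\int|g_{n,i}|dt\le C\epsilon$.

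In $\Xi$, replace $\varphi$ by $\phi$, replace $(|\Lambda_j'|/\Lambda_j)(\delta_s^j)$ by its value at $\bd^j_t$, and replace $\Wt$ by $W$. This changes $n^{-1/4}\Xi$ by a term whose $L^2(\Pt)$ norm tends to $0$ in measure. For the second replacement, expand the square in the variance and apply \eqref{conv} to the three functions $f$. For the third, note that $\Wt-W$ has a bounded derivative.

Since $\Omega_tF^\top=F\Omega_t=\Sigma$, the modified variable is exactly $\sqrt n\,\xi_t^i$. Also $\psi_i(z_t)=z_t^i$ outside a set of vanishing $dt\otimes\Pt$-measure. By \eqref{sq} and Markov's inequality, for each $a>0$,
$$\limsup\,(dt\otimes\Pt)\{n^{1/4}|z^i_t-\xi^i_t|>a\}\le C\epsilon/a^2 .$$
The left side does not depend on $\epsilon$, so it is zero. The moment bounds on the density transfer the conclusion to $\mathbb P$.\qed

\subsection*{Proof of Theorem 2(ii)}

We begin with a deterministic estimate.

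\begin{Lem}
Let $U$ be c\`adl\`ag, and let $dz_t=-\kappa F_tz_tdt+dU_t$ on an interval starting at $s_0$. Suppose that $\|F_t\|\le C$ and that $y\cdot QF_ty\ge c\,y\cdot Qy$ for all $y$ and almost all $t$, where $Q$ is positive definite. Write $|y|_Q^2=y\cdot Qy$. Then
$$|z_t|_Q\le e^{-c\kappa(t-s_0)}|z_{s_0}|_Q+C'\sup\{|U_s-U_{s'}|:\ s,s'\in[s_0,t],\ |s-s'|\le1/\kappa\},$$
where $C'$ depends only on $c$, $C$ and the extreme eigenvalues of $Q$.
\end{Lem}

\begin{proof}
The propagator $\Phi(t,s)$ of $\dot y=-\kappa F_ty$ has $Q$-norm at most $e^{-c\kappa(t-s)}$. Variation of constants gives
$$z_t=\Phi(t,s_0)(z_{s_0}+U_t-U_{s_0})+\kappa\int_{s_0}^t\Phi(t,s)F_s(U_t-U_s)ds .$$
Finally, $|U_t-U_s|$ is at most $1+\kappa(t-s)$ times the supremum in the statement.
\end{proof}

We work under $\Pt$, and constants may now depend on $P_0$. The notation $O^*(y)$ stands for a quantity bounded by $C(\ln n)^Cy$. All $o(1)$ terms have deterministic bounds that are uniform over the slices. An event is called \emph{negligible} if its probability is $O(e^{-c\ln^4n})$.

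\medskip\noindent\emph{Step 1: the good event.} Let $C_0=1+|P_0-S_0-\bd_0|$ and $C_1=\sup|\bd|+C_0+2$. Let $\bar N^\circ=\int1_{\{|\delta|\le C_1\}}d\bar N$. This martingale has unit jumps, and its predictable bracket grows at rate at most $Cn$. We apply the maximal form of Bernstein's inequality and a union bound over a grid of mesh $1/n$, together with Gaussian and chi-square tail bounds. Outside a negligible event, the following hold.
\begin{enumerate}
\item[(a)] $\sup|\Wt|\le\ln^2n$.
\item[(b)] The increments of $\Wt$, $B$ and $n^{-1/2}\bar N^\circ$ over every interval $[s,t]$ are at most $(t-s+1/n)^{1/2}\ln^4n$.
\item[(c)] In each slice, the sum defining $\hat\Sigma$, computed with $\sigma\Wt$ in place of $P$, is within $n^{-1/64}$ of $\Sigma$.
\end{enumerate}

Let $\vartheta$ be the withdrawal time, or $T$ if there is none. Steps 2 to 4 are pathwise arguments on this event, valid up to time $\vartheta$. In a given slice, set $z_t=P_t-S_t-\delta^\rho_t$. We argue by induction on the slices, with the hypothesis
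\begin{equation}\label{ind}
|u_{t_0}|\le n^{-1/2},\qquad|z_{t_0}|\le C_0 .
\end{equation}
It holds in the first slice. For large $n$, its first half implies that $\delta^\rho$ is well defined, has a bounded derivative, and satisfies $|\delta^\rho-\bd|\le Cn^{-7/16}$. Write
$$\Lambda(\delta_t^\rho+z_t)-\rho_t=-\tilde D_tz_t,$$
where $\tilde D_t$ is the diagonal matrix of the mean values of $|\Lambda_i'|$ on the corresponding segments.

\medskip\noindent\emph{Step 2: lock and probe.} During the lock step,
$$dz=-n^{5/8}\tilde D_tz\,dt+dU,\qquad dU=n^{-3/8}d\bar N-dS-d\delta^\rho .$$
Up to the first time that $|z|>C_0+1$, Lemma 1 applies with $Q$ the identity, and $d\bar N=d\bar N^\circ$. By (b),
$$|z_t|\le C_0e^{-cn^{5/8}(t-t_0)}+O^*(n^{-3/16}).$$
Hence that time is not reached during this step.

In the second half of the step, the squared increments of $z$ over the sampling intervals, divided by $\tau$, add up to $O^*(n^{1/16-3/8+1/4})=o(1)$. The bounded drifts of $S$ and $\delta^\rho$ also contribute $o(1)$. By (c) and Cauchy--Schwarz, $\hat\Sigma=\Sigma+o(1)$.

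During the probe, the depth is $\delta_{t_1}^\rho+\theta(1,\dots,1)+O^*(n^{-3/16})$. By (b),
$$n^{-1/3}(N^i_{t_2}-N^i_{t_1})=\Lambda_i(\delta^{\rho,i}_{t_1}+\theta)+O^*(n^{-1/6}).$$
Thus $\hat D=D_{t_0}+o(1)$. By continuity of \eqref{ric}, $\hat\Omega=\Omega_{t_0}+o(1)$ and $\hat K=K_{t_0}+o(1)$. Once the shift is removed, $|z_{t_2}|=O^*(n^{-3/16})$.

For bounded depths we have $L_t(\delta)\le C|\delta-\bd_t|^2$, and during the lock step $dN/n-\rho\,dt=n^{-5/8}dP$. The probe lasts only $n^{-2/3}$. Therefore
\begin{equation}\label{warm}
\int_{t_0}^{t_2}L_t(\delta_t)dt+\sup_{t_0\le t\le t_2}\Big|\int_{t_0}^t\Big(\frac{dN}n-\rho\,ds\Big)\Big|=O^*(n^{-5/8}).
\end{equation}

\noindent\emph{Step 3: tracking the price.} By \eqref{track}, $dz=-\sqrt nF_tz\,dt+dU$, where now
$$F_t=\hat K\tilde D_t+\hat\Omega G^\top G,\qquad dU=n^{-1/2}\hat K\,d\bar N+\hat\Omega G^\top dB-dS-d\delta^\rho .$$
Put $F=\Omega_{t_0}I_{t_0}$. While $|z|\le\eta$, we have $F_t=F+O(\eta)+o(1)$. For a small fixed $\eta$, Lemma 1 therefore applies with $Q=\Omega_{t_0}^{-1}$, and gives
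\begin{equation}\label{zb}
|z_t|\le O^*(n^{-3/16})\,e^{-c\sqrt n(t-t_2)}+O^*(n^{-1/4}).
\end{equation}
So $|z|$ never reaches $\eta$, and $F_t=F+o(1)$. Moreover $\int|z|^2dt=O^*(hn^{-1/2})$ over this step.

\medskip\noindent\emph{Step 4: tracking the curve.} Let $D^\rho_t=\diag(|\Lambda_i'(\delta^{\rho,i}_t)|)$ and $F_t^\rho=\hat KD^\rho_t+\hat\Omega G^\top G$. Then $\tilde D_t=D^\rho_t+O(|z_t|)$. Eliminating $z\,dt$ with the equation for $z$ gives
$$\frac{dN}n-\rho\,dt=\frac{d\bar N}n-\frac1{\sqrt n}D^\rho_t(F^\rho_t)^{-1}(dU-dz)+O(|z|^2)dt .$$
The matrix $D_t^\rho(F_t^\rho)^{-1}$ and its time derivative are bounded. Integrate the middle term by parts, and use (b), \eqref{warm} and \eqref{zb}. Throughout the slice,
$$\int_{t_0}^t\Big(\frac{dN}n-\rho\,ds\Big)=O^*\big(\sqrt{h/n}\big)=O^*(n^{-17/32}).$$
By the definition of $\rho$,
$$u_t=\Big(1-\frac{t-t_0}h\Big)u_{t_0}-\int_{t_0}^t\Big(\frac{dN}n-\rho\,ds\Big).$$
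At the end of the slice the first term vanishes, so errors do not accumulate. Together with \eqref{zb}, this gives \eqref{ind} for the next slice, for large $n$. It also gives $\sup_{t\le\vartheta}|u_t|=O^*(n^{-17/32})$.

By (a) and the estimates above, withdrawal can only be caused by an inventory reaching zero. In that case $c(T-\vartheta)\le x^i_\vartheta\le|u_\vartheta|$ for some $i$. In all cases,
\begin{equation}\label{ub}
T-\vartheta=O^*(n^{-17/32}),\qquad\sup_{t\le T}|u_t|=O^*(n^{-17/32}).
\end{equation}
The process $u$ is always bounded, and events that are negligible under $\Pt$ are negligible under $\mathbb P$. Hence the tactic follows $x$.

\medskip\noindent\emph{Step 5: the constant.} Let $\Theta=\int_0^\infty e^{-sF^\top}\Gamma_{t_0}e^{-sF}ds$, so that $F^\top\Theta+\Theta F=\Gamma_{t_0}$. Apply It\^o's formula to $z\cdot\Theta z$ over the tracking step, and let $[U]$ be the quadratic variation matrix of $U$ over that step. We obtain
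\begin{equation}\label{ito}
(1+o(1))\sqrt n\int z\cdot\Gamma_{t_0}z\,dt=O^*(n^{-3/8})+2\int z_{t-}\cdot\Theta\,dU+\tr(\Theta[U]).
\end{equation}

The drift of $U$ contributes $o(h)$ to the stochastic integral. To treat the martingale part, restrict to the event, known at time $t_2$, that \eqref{ind} holds and that $\hat K$ and $\hat\Omega$ are within $1$ of $K_{t_0}$ and $\Omega_{t_0}$. Also multiply the integrand by $1_{\{|z_{t-}|\le n^{-1/8}\}}$. On the good event this changes nothing. The resulting martingale has jumps at most $Cn^{-5/8}$ and predictable bracket at most $Cn^{-1/4}$. By Bernstein's inequality it is $O^*(n^{-1/8})=o(h)$ in every slice, outside a negligible event, which we remove from the good event.

Next, by Step 4, the vector of fills during the tracking step is $nh(r_{t_0}+o(1))$. Hence
$$[U]=h\big(K_{t_0}\mathbf r_{t_0}K_{t_0}^\top+\Omega_{t_0}G^\top G\,\Omega_{t_0}+\Sigma+o(1)\big)=h(2\Sigma+o(1)).$$
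Since $2\Sigma=F\Omega_{t_0}+\Omega_{t_0}F^\top$, the right side of \eqref{ito} is $h(\tr(\Gamma_{t_0}\Omega_{t_0})+o(1))$.

We now use \eqref{L} and $\delta-\bd=z+O(n^{-7/16})$, and sum over the slices. By \eqref{warm}, the lock and probe steps add $O^*(n^{-9/16})$ in total. By \eqref{ub}, the interval $[\vartheta,T]$ adds $O^*(n^{-17/32})$. So on the good event
$$\int_0^TL_t(\delta_t)dt=\frac{\Cc(x)+o(1)}{\sqrt n}.$$

\noindent\emph{Step 6: the certainty equivalent.} By \eqref{id} and \eqref{ub}, on the good event
$$R=\frac{\Cc(x)+o(1)}{\sqrt n}-M^\circ,\qquad M^\circ=\frac1n\int_0^T(\delta-\pi)\cdot d\bar N^\circ .$$
The martingale defining $M^\circ$ has jumps and predictable bracket at most $C/n$. Hence $\Et M^\circ=0$, $\Et(M^\circ)^2\le C/n$ and $\Et e^{-\gamma M^\circ}\le e^{C/n}$.

The cap on the quotes and \eqref{R} give $|R|\le C(\ln^3n+\sup|\Wt|)$ everywhere. By Cauchy--Schwarz, the complement of the good event contributes $O(e^{C\ln^3n-c\ln^4n})$ to $\Et e^{\gamma R}$, $\Et R$ and $\Et M^\circ$. Thus \eqref{CE} gives $v(x)-\CE\le(\Cc(x)+o(1))/\sqrt n$, both for $\gamma>0$ and for $\gamma=0$. Part (i) gives the reverse inequality.\qed

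\subsection*{Proof of Theorem 1}

The expansion of $V_n$ is Theorem 2 with $x=x^*$. When the price is observed, \eqref{foc}, \eqref{CE} and \eqref{id} still give $V_n^{\rm obs}\le v(x^*)$.

For the converse, keep the slices and the target rate $\rho$, and quote $P=S+\delta^\rho$. Withdraw when an inventory reaches zero, when the cap is exceeded, or when $\delta^\rho$ is undefined. Until then $dN/n-\rho\,dt=d\bar N/n$, so (b) gives \eqref{ub} by the same induction. On the good event, $\int L_t(\delta_t)dt\le Cn^{-7/8}+C(T-\vartheta)=o(n^{-1/2})$. Step 6 then shows that $\CE\ge v(x^*)-o(n^{-1/2})$.\qed

\subsection*{Proof of Theorem 3}

\emph{Part (i).} We use the linearization of \cite{GLF,BL}. Let $w_0=1$, and for $j\ge1$ let
$$\dot w_j=-k\mu jw_j-(nA/e)w_{j-1},\qquad w_j(T)=e^{-kbj}.$$
When $j=nq_{t-}\ge1$, set $\delta^*_t=k^{-1}(1+\ln(w_j/w_{j-1}))$ and $\lambda_t^*=nAe^{-k\delta^*_t}$. Both are bounded. Set $\lambda^*_t=0$ when $j=0$.

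For any strategy, let $Z=k(\delta^*-\delta)$, so that the intensity is $\lambda^*e^Z$. It\^o's formula for $\ln w_{nq_t}(t)$ gives
\begin{equation}\label{rn}
\ln w_{nq_0}(0)-nk\,\E\Pi=\E\int_0^T\lambda_t^*\big(Z_te^{Z_t}-e^{Z_t}+1\big)dt\ge0,
\end{equation}
where the bracket equals $1$ if no order is posted. Quoting $S+\delta^*$ until $|S|$ reaches a level that tends to infinity shows that $nkV_n^{\rm obs}=\ln w_{nq_0}(0)$.

With a hidden price, take $a>0$ and use the bounded quote
$$P_t=S_0+\mu t+\delta_t^*+\frac ak\Big(N_{t-}-\int_0^t\lambda^*_sds\Big)$$
until the inventory is sold. Then $Z$ is the left limit of $k\sigma W_t-a(N_t-\int_0^t\lambda^*ds)$, and we use the same letter for this process. We have
$$0\le\E Z_T^2=k^2\sigma^2T+a^2\E N_T-2a\,\E\int_0^T\lambda_t^*Z_t(e^{Z_t}-1)dt .$$
Now $Ze^Z-e^Z+1\le Z(e^Z-1)$ and $N_T\le nq_0$. With $a=k\sigma\sqrt{T/(nq_0)}$, the integral term in \eqref{rn} is therefore at most $k\sigma\sqrt{nq_0T}$. This proves (i).

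\medskip
Part (ii) rests on the following lemma. It says that no deterministic path of quotes can arrange to be filled, typically, at a time when the fill intensity is very small.

\begin{Lem}
Let $X$ be a standard Brownian motion and let $y:[0,\infty)\to[0,\infty)$ be bounded and measurable. Given $X$, let the random time $\tau$ have hazard rate $\lambda_t=y_te^{X_t}$. Then $\E[\ln^+(1/\lambda_\tau)\,;\tau<\infty]\le16$.
\end{Lem}

\begin{proof}
For $t\ge1$, let $p(t,\cdot)$ be the density of $X_t$ killed at rate $\lambda$ from time $1$ onwards. If $g$ is the standard normal density, time reversal gives
$$p(t,x)=\E\Big[g(x+X_{t-1})\exp\Big(-e^x\int_1^ty_se^{X_{t-s}}ds\Big)\Big].$$
Thus $p$ is positive and smooth in $x$. It has Gaussian decay in $x$, as do its $x$-derivatives, locally uniformly in $t$. This justifies the integrations by parts below. With $\lambda=y_te^x$ and primes denoting $x$-derivatives, $p$ solves $\partial_tp=\frac12p''-\lambda p$ in integrated form. In particular $\int_1^\infty\!\int\lambda p\,dx\,dt\le1$.

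Put $\beta=-p'/p$, and define
$$\Psi(t)=\int\sqrt{p^2+p'^2}\,dx,\qquad\mathcal D(t)=\int\frac{p\,\beta'^2}{(1+\beta^2)^{3/2}}dx,\qquad\mathcal E(t)=\int\frac{p\,\beta^4}{(1+\beta^2)^{3/2}}dx .$$
Both diffusion and killing decrease $\Psi$. Indeed, since $\lambda'=\lambda$, for almost every $t$,
$$\dot\Psi=-\frac12\int\frac{(pp''-p'^2)^2}{(p^2+p'^2)^{3/2}}dx-\int\lambda\,\frac{p^2+pp'+p'^2}{\sqrt{p^2+p'^2}}dx\le-\frac12\mathcal D .$$
As $\Psi(1)=\E\sqrt{1+X_1^2}\le\sqrt2$, we get $\int_1^\infty\mathcal D\,dt\le2\sqrt2$.

Next, $\mathcal E\le\int|p'|dx$ is finite. Integration by parts and Cauchy--Schwarz give
$$\mathcal E=-\int p'\frac{\beta^3}{(1+\beta^2)^{3/2}}dx=3\int\frac{p\,\beta^2\beta'}{(1+\beta^2)^{5/2}}dx\le3\sqrt{\mathcal D\mathcal E}.$$
Therefore $\int_1^\infty\mathcal E\,dt\le18\sqrt2$.

Let $f=(\sqrt\lambda-\lambda)^+$, which satisfies $f\le\min(\sqrt\lambda,1/4)$. Let $\mathcal J(t)=\int_{\{\lambda\le1\}}\sqrt\lambda\,p\,dx$. Then
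$$\frac12\mathcal J-\int\lambda p\,dx\le\int f'p\,dx=\int fp\beta\,dx\le\frac14\mathcal J+\frac{17^{3/2}}4\mathcal E .$$
For the last inequality, split the integral according to whether $\beta\le1/4$. When $\beta>1/4$, use $\beta\le17^{3/2}\beta^4(1+\beta^2)^{-3/2}$. It follows that $\int_1^\infty\mathcal J\,dt\le4+17^{3/2}\cdot18\sqrt2<1900$.

Ignoring the killing before time $1$ can only increase the survival probability. Hence
$$\E[\lambda_\tau^{-1/2};\tau<\infty,\lambda_\tau\le1]=\E\int_0^\infty\sqrt{\lambda_t}\,1_{\{\lambda_t\le1\}}e^{-\int_0^t\lambda_sds}dt\le1+\int_1^\infty\mathcal J\,dt .$$
By Jensen's inequality, the expectation in the lemma is at most $2\ln1902<16$.
\end{proof}

\noindent\emph{Part (ii).} Let $j=nq_0$ and $\ell=\max\{e^{-kb},AT/q_0\}$. Since $\mu=0$,
$$w_j(0)=\sum_{i=0}^j\frac{(j/e)^i}{i!}\Big(\frac{AT}{q_0}\Big)^ie^{-kb(j-i)} .$$
This sum is at most $\ell^je^{j/e}$. Its first and last terms show that it is at least $(\ell/e)^j$. This proves the estimate for $V_n^{\rm obs}$.

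For the lower bound on $V_n$, use the strategy of part (i) with horizon $T'=\min(T,T^*)$, and then withdraw. Waiting until $T$ costs nothing in expectation. Since $\sigma\sqrt{q_0T'/n}\le q_0/k$, the bound $-2$ follows.

If $T\le T^*$, the upper bound follows from $V_n\le V_n^{\rm obs}$. Otherwise, consider any strategy. Since $G=0$, the feed is independent noise and can be included in the seed. Fix one of the $nq_0$ lots, and let $t'$ be the time of the previous fill ($t'=0$ for the first lot). Condition on the seed and on everything up to $t'$, including the price.

Until the next fill, the quote is then a deterministic function of time. The process $X_s=k(S_{t'+s/(k\sigma)^2}-S_{t'})$ is a standard Brownian motion. In the time scale $s$, the hazard rate of the next fill is
$$\lambda=\frac{nA}{(k\sigma)^2}e^{-k\delta}=y_se^{X_s},$$
where $y$ is deterministic and bounded, and is set to zero after the horizon. If the lot is sold, $k\delta=\ln(AT^*/q_0)+\ln(1/\lambda_\tau)$ at the fill. If it is not sold, it earns $-b$. By Lemma 2, its expected premium is at most
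$$\frac1k\Big(\ln\max\Big\{e^{-kb},\frac{AT^*}{q_0}\Big\}+16\Big).$$
Summing over the $nq_0$ lots of size $1/n$, and using $\E\int q\,dS=0$, completes the proof.\qed

\end{document}
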